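# A short proof of Litvinchev's bounds from solution-containing ellipsoids in linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a strictly feasible primal–dual pair, Litvinchev constructed ellipsoids containing all optimal solutions of a linear program and obtained a three-case lower bound for each optimal primal variable. We derive this bound without the Karush–Kuhn–Tucker conditions. All three values come from one formula, the minimum of a linear function on a hyperplane section of a ball, and a single point of that section decides which value applies. The proof covers every positive diagonal scaling, every linear objective and every radius for which the bounding problem is feasible, including degenerate data. The sizes of the ellipsoids follow from one scalar inequality.

*Keywords:* Linear programming; Containing ellipsoids; Identification of optimal basic variables

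## 1. Introduction

The iterates of an interior point method are strictly positive, so they do not show directly which variables are positive at the optimum. One way to find out is to enclose the optimal set in an ellipsoid and to minimize a coordinate over it. Tests of this kind were given by Ye [7] for Karmarkar's algorithm and by Ye and Todd [8] for a path-following algorithm. The ellipsoids of Choi and Goldfarb [1] need only a feasible primal–dual pair, however it was produced. For strictly feasible pairs, Litvinchev [3] reduced their size, added a primal–dual ellipsoid, and computed the resulting bound in closed form.

This last result [3, Proposition 3] takes most of the work in [3]. Its proof sets up a Karush–Kuhn–Tucker (KKT) system with two vector and four scalar multipliers, eliminates them in turn, and examines their possible signs. It is the only proof known to us; we have not been able to consult the related paper [4].

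In this paper we replace that computation by a geometric argument. After scaling, the feasible set is the part of a hyperplane section of a ball that lies between two parallel cuts. We write down the minimizer on the whole section and check whether it lies beyond either cut. No system of equations has to be solved, and no constraint qualification is needed.

The ellipsoids and the formulas are Litvinchev's, and the tools are standard. Linear optimization over a ball with one or two cuts also underlies safe screening for the lasso; see Xiang, Wang and Ramadge [6] and Fercoq, Gramfort and Salmon [2]. Wang and Ramadge [5] use orthogonal decomposition along the normals of the cuts in that setting. We do not use their results. Apart from linear programming duality, everything we need is proved below.

Section 2 fixes the notation and treats sections of a ball. Section 3 deals with the primal and dual ellipsoids. Section 4 contains the primal–dual ellipsoid, the main result (Proposition 3) and the comparison with earlier bounds. The Choi–Goldfarb bound is recovered in the Appendix.

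## 2. Definitions and notation

For $A\in\mathbb R^{m\times n}$ we study the programs

$$\min\{c^Tx\mid Ax=b,\ x\ge0\},\qquad \max\{b^Ty\mid A^Ty+z=c,\ z\ge0\}.$$

Fix feasible solutions $\bar x$ and $(\bar y,\bar z)$ with $\bar z>0$. By duality, optimal solutions $x^*$ and $(y^*,z^*)$ exist, and any such pair satisfies $(x^*)^Tz^*=0$.

We write $\bar X=\operatorname{diag}(\bar x)$ and $\bar Z=\operatorname{diag}(\bar z)$. The vector of ones is $e$, the unit vectors are $e_i$, and all norms are Euclidean. For a matrix $S=\operatorname{diag}(s_1,\dots,s_n)$ with all $s_i>0$, put

$$\mu=\bar Z\bar x,\qquad \Delta=\sum_i\mu_i=c^T\bar x-b^T\bar y,\qquad M=\max_i s_i^2(\Delta-2\mu_i).$$

The Choi–Goldfarb ellipsoid is $\{x\mid\|\bar Z(x-\bar x)\|\le\varepsilon\}$, where $\varepsilon^2=\|\mu\|^2+\Delta^2$. The associated lower bound for $x_i^*$ is

$$x_i^-(\varepsilon)=\min\{x_i\mid \|\bar Z(x-\bar x)\|\le\varepsilon,\ Ax=b,\ c^Tx\le c^T\bar x\}.\tag{1}$$

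We use the following familiar form of the Cauchy–Schwarz inequality.

**Lemma 1.** *Let $f$ and $h\ne0$ be vectors in a Euclidean space, and suppose that the set $\{w\mid\|w\|\le r,\ h^Tw=-\tau\}$ is nonempty. The minimum of $f^Tw$ on this set is*

$$-\frac{\tau f^Th}{\|h\|^2}-\sqrt{\Big(r^2-\frac{\tau^2}{\|h\|^2}\Big)\Big(\|f\|^2-\frac{(f^Th)^2}{\|h\|^2}\Big)}.$$

*If $f'=f-(f^Th)h/\|h\|^2$ is nonzero, the minimum is attained at $w=-\tau h/\|h\|^2-tf'$, where $t\ge0$ is determined by $\|w\|=r$.*

**Proof.** The set consists of the points $w=-\tau h/\|h\|^2+w'$ with $w'\perp h$ and $\|w'\|^2\le r^2-\tau^2/\|h\|^2$. At such a point $f^Tw=-\tau f^Th/\|h\|^2+f'^Tw'$. The last term is least when $w'$ is opposite to $f'$ and as long as allowed. $\square$

## 3. Primal solution-containing ellipsoid

For $0\le\xi\le\Delta$ we have

$$s_i^2(\xi-\mu_i)^2=s_i^2\mu_i^2+\xi s_i^2(\xi-2\mu_i)\le s_i^2\mu_i^2+M\xi.\tag{2}$$

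Let $j$ be an index attaining the maximum that defines $M$. Equality holds in (2) when $\xi=0$, and also when $\xi=\Delta$ and $i=j$.

**Proposition 1** ([3, Proposition 1]). *The set $W_1=\{x\ge0\mid\bar z^Tx\le\Delta\}$ contains every optimal primal solution, and*

$$\varepsilon_S^2:=\max_{x\in W_1}\|S\bar Z(x-\bar x)\|^2=\|S\mu\|^2+\Delta\max\{M,0\}.$$

*In particular, $\|S\bar Z(x^*-\bar x)\|\le\varepsilon_S$ for every optimal $x^*$.*

**Proof.** We have $\bar z^Tx^*=c^Tx^*-b^T\bar y\le\Delta$, so $x^*\in W_1$. For $x\in W_1$, summing (2) with $\xi=\bar z_ix_i$ gives the upper bound. It is attained at $x=\Delta e_j/\bar z_j$ if $M\ge0$, and at $x=0$ otherwise. $\square$

For $n\ge2$ some $\mu_i$ is at most $\Delta/2$. Then $M\ge0$ and $\varepsilon_S^2=\|S\mu\|^2+\Delta M$, as stated in [3]. The positive part is needed only for $n=1$.

Suppose that $\bar x>0$. For $S=I$ we have $\max\{M,0\}<\Delta$, so $\varepsilon_I<\varepsilon$ and the ellipsoid is strictly smaller than that of Choi and Goldfarb. Also $\bar x^Tz^*=c^T\bar x-b^Ty^*\le\Delta$. Exchanging $x$ and $z$ in the proof therefore gives, for every $S$, the dual ellipsoid $\|S\bar X(z^*-\bar z)\|\le\varepsilon_S$.

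## 4. Primal–dual solution-containing ellipsoid

Throughout this section $\bar x>0$ and $\bar z>0$, so that $\Delta>0$.

**Proposition 2** ([3, Proposition 2]). *The set $\Omega_1=\{(x,z)\ge0\mid\bar z^Tx+\bar x^Tz=\Delta\}$ contains every optimal pair $(x^*,z^*)$, and*

$$\delta_S^2:=\max_{(x,z)\in\Omega_1}\big\{\|S\bar Z(x-\bar x)\|^2+\|S\bar X(z-\bar z)\|^2\big\}=2\|S\mu\|^2+\Delta M.$$

**Proof.** The vectors $x^*-\bar x\in\ker A$ and $z^*-\bar z\in\operatorname{range}A^T$ are orthogonal. Together with $(x^*)^Tz^*=0$, this gives $(x^*,z^*)\in\Omega_1$. For $(x,z)\in\Omega_1$, sum (2) over the $2n$ numbers $\bar z_ix_i$ and $\bar x_iz_i$, whose total is $\Delta$. Equality holds at $(\Delta e_j/\bar z_j,0)$. $\square$

For $q\in\mathbb R^n$ and $\delta\ge0$, the bounding problem of [3] is

$$
\begin{aligned}
\text{minimize}\quad&q^Tx\\
\text{subject to}\quad&Ax=b,\quad A^Ty+z=c,\\
&\|S\bar Z(x-\bar x)\|^2+\|S\bar X(z-\bar z)\|^2\le\delta^2,\\
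&\bar z^Tx+\bar x^Tz=\Delta,\quad \bar x^Tz\le\Delta,\quad \bar z^Tx\le\Delta .
\end{aligned}\tag{3}
$$

By Proposition 2, every optimal triple $(x^*,y^*,z^*)$ is feasible for (3) when $\delta\ge\delta_S$.

Define the subspaces

$$U=\ker\big(A(S\bar Z)^{-1}\big),\qquad V=\operatorname{range}(S\bar XA^T).$$

Let $a$ and $g$ be the orthogonal projections of $\tilde e=S^{-1}e$ onto $U$ and $V$, respectively. Let $p$ be the orthogonal projection of $(S\bar Z)^{-1}q$ onto $U$. Put

$$H=\|a\|^2,\qquad G=\|g\|^2,\qquad k=a^Tp,\qquad d^2=\frac1{G+H}.$$

The proof below shows that $G+H>0$.

**Proposition 3** ([3, Proposition 3]). *Suppose that (3) is feasible, and let $x^-$ be the $x$-part of an optimal solution.*

*(a) If $\Delta\|p\|<\delta k$, then*

$$q^T(x^--\bar x)=-\frac{\Delta k}{H}-\sqrt{\Big(\delta^2-\frac{\Delta^2}{H}\Big)\Big(\|p\|^2-\frac{k^2}{H}\Big)}.$$

*(b) If $k<0$ and $\Delta^2H(H\|p\|^2-k^2)<k^2G(\delta^2G-\Delta^2)$, then*

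$$q^T(x^--\bar x)=-\sqrt{\Big(\delta^2-\frac{\Delta^2}{G}\Big)\Big(\|p\|^2-\frac{k^2}{H}\Big)}.$$

*(c) In all other cases,*

$$q^T(x^--\bar x)=-\Delta d^2k-\sqrt{(\delta^2-\Delta^2d^2)(\|p\|^2-d^2k^2)}.$$

In the notation of [3], $a=\tilde e_v$, $g=\tilde e-\tilde e_u$ and $p=\tilde q_v$. The inequality in (b) is the condition $\Delta^2<B(\delta^2G-\Delta^2)$ of that paper, where $B=k^2G/[H(H\|p\|^2-k^2)]$. We have cleared the denominator, which may vanish. The inequality never holds for $k=0$, so it makes no difference whether (b) asks for $k<0$ or $k\le0$.

**Proof.** Set $u=S\bar Z(x-\bar x)$ and $v=S\bar X(z-\bar z)$. The first line of constraints in (3) says that $(u,v)\in U\times V$, and then

$$q^T(x-\bar x)=p^Tu,\qquad \bar z^Tx=\Delta+a^Tu,\qquad \bar x^Tz=\Delta+g^Tv.$$

We must therefore minimize $p^Tu$ on

$$K=\{(u,v)\in U\times V\mid \|u\|^2+\|v\|^2\le\delta^2,\ a^Tu+g^Tv=-\Delta\}$$

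subject to the two cuts $g^Tv\le0$ and $a^Tu\le0$. Since $K$ is nonempty and $\Delta>0$, we have $(a,g)\ne0$. By Lemma 1 with $f=(p,0)$, $h=(a,g)$ and $\tau=\Delta$, the minimum on all of $K$ is the value in (c).

Assume first that $a$, $g$ and $p$ are nonzero. Then $f$ is not a multiple of $h$, and Lemma 1 gives the minimizer on $K$ as

$$(u^0,v^0)=d^2(tk-\Delta)(a,g)-t(p,0),$$

where $t\ge0$ satisfies

$$\delta^2=\varphi(t):=\Delta^2d^2+t^2(\|p\|^2-d^2k^2).$$

The function $\varphi$ is strictly increasing on $[0,\infty)$, and

$$g^Tv^0=d^2G(tk-\Delta),\qquad a^Tu^0=-d^2(tkG+\Delta H).$$

Hence $(u^0,v^0)$ violates the first cut exactly when

$$k>0\quad\text{and}\quad\delta^2>\varphi\Big(\frac{\Delta}{k}\Big)=\frac{\Delta^2\|p\|^2}{k^2}.$$

It violates the second cut exactly when

$$k<0\quad\text{and}\quad\delta^2>\varphi\Big(\frac{\Delta H}{|k|G}\Big)=\frac{\Delta^2}{G^2}\Big(G-H+\frac{H^2\|p\|^2}{k^2}\Big),$$

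where we used $d^2(G^2-H^2)=G-H$. These are the conditions in (a) and (b). If neither holds, then $(u^0,v^0)$ is feasible, which proves (c).

If a cut is violated, we may impose it as an equality. Indeed, the segment from any feasible point to $(u^0,v^0)$ lies in $K$ and meets the boundary of that cut, and the objective does not increase along it. The meeting point satisfies the other cut because $a^Tu+g^Tv=-\Delta$. Moreover, $v$ does not occur in the objective, so we may take it as short as possible.

- In case (a) we have $g^Tv=0$ and take $v=0$. What remains is $\|u\|^2\le\delta^2$, $a^Tu=-\Delta$.
- In case (b) we have $g^Tv=-\Delta$ and take $v=-\Delta g/G$. What remains is $\|u\|^2\le\delta^2-\Delta^2/G$, $a^Tu=0$.

In both cases Lemma 1, applied in $U$ with $f=p$ and $h=a$, gives the stated value.

Finally, let one of $a$, $g$, $p$ be zero. Then either the objective vanishes or both cuts hold on all of $K$, so the minimum is the value in (c). Condition (b) fails, because $kG=0$ and $k^2\le H\|p\|^2$. Condition (a) requires $k\ne0$, so it can hold only if $g=0$. In that case $d^2=1/H$, and the values in (a) and (c) coincide. $\square$

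Take $\delta=\delta_S$ and let $q$ be a positive multiple of $e_i$. Then $q^Tx^*\ge q^Tx^-$, which gives Litvinchev's criterion: *if $q^Tx^->0$, every optimal pair has $x_i^*>0$ and $z_i^*=0$.* The two comparisons made in [3] are also short.

First let $S=(\bar X\bar Z)^{-1/2}$, $D=\bar X^{1/2}\bar Z^{-1/2}$ and $q=D^{-1}e_i$. Then $U=\ker(AD)$ and $V=U^\perp$, so $G+H=\|\tilde e\|^2=\Delta$. Proposition 2 gives $\delta_S^2=\Delta^2/\min_l\mu_l$. Let $P$ be the orthogonal projector onto $V$, so that $p=(I-P)e_i$. The value in (c) is the minimum on $K$, and so it is a lower bound in all three cases. For $\delta\ge\delta_S$ this yields

$$q^Tx^-\ge e_i^TP\tilde e-\sqrt{(\delta^2-\Delta)(1-P_{ii}-k^2/\Delta)}.$$

The earlier primal–dual bound quoted in [3, Section 4] is the same expression without the term $k^2/\Delta$. It is never larger, and it is strictly smaller if $k\ne0$ and $\delta^2>\Delta$.

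Next let $S=I$, $q=e_i$ and $\delta=\delta_I$. Since $\|\mu\|^2\le\Delta\max_l\mu_l$, we have

$$\delta_I^2-\varepsilon^2=\|\mu\|^2-2\Delta\min_l\mu_l\le\Delta\big(\max_l\mu_l-2\min_l\mu_l\big).$$

Thus $\delta_I<\varepsilon$ whenever $|\mu_l-\Delta/n|\le\gamma\Delta/n$ for all $l$, with $0\le\gamma<1/3$. This includes the neighborhoods of the central path with $\gamma^2+4\gamma<1$ considered in [3]. When $Ax=b$, the constraint $\bar z^Tx\le\Delta$ is equivalent to $c^Tx\le c^T\bar x$. Comparing (3) with (1), we obtain in these neighborhoods

$$e_i^Tx^-\ge x_i^-(\delta_I)\ge x_i^-(\varepsilon).$$

Since $x_i^-(r)-\bar x_i$ is proportional to $r$, the last inequality is strict unless $x_i^-(\varepsilon)=\bar x_i$. In that exceptional case both criteria succeed.

## Appendix

The same argument evaluates (1) in the form given in [3, Proposition A1]. Here $\bar z>0$, but $\bar x$ may have zero entries. Take $S=I$ and $q=e_i$, and define $U$, $a$, $p$, $H$ and $k$ as in Section 4. Let $\Pi$ be the orthogonal projector onto $U$, and put $R=\bar Z^{-1}\Pi\bar Z^{-1}$.

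**Proposition A1.** *The value of (1) is*

$$x_i^-(\varepsilon)=\begin{cases}\bar x_i-\varepsilon\sqrt{e_i^TRe_i}&\text{if }c^TRe_i\ge0,\\[4pt]\bar x_i-\varepsilon\sqrt{e_i^TRe_i-(c^TRe_i)^2/c^TRc}&\text{if }c^TRe_i<0.\end{cases}$$

**Proof.** From $\bar Z^{-1}c=e+\bar Z^{-1}A^T\bar y$ we get $\Pi\bar Z^{-1}c=a$. Hence $e_i^TRe_i=\|p\|^2$, $c^TRe_i=k$ and $c^TRc=H$. With $u=\bar Z(x-\bar x)$, problem (1) becomes

$$x_i^-(\varepsilon)-\bar x_i=\min\{p^Tu\mid u\in U,\ \|u\|\le\varepsilon,\ a^Tu\le0\}.$$

The cases $p=0$ and $\varepsilon=0$ are trivial. Otherwise the minimizer on the ball is $-\varepsilon p/\|p\|$, and it satisfies the cut exactly when $k\ge0$. This gives the first value. If $k<0$, the segment argument of Proposition 3 lets us impose $a^Tu=0$, and Lemma 1 gives the second value. $\square$
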